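# Optimal rates and a KPZ limit experiment for nonsynchronously observed diffusion processes with rounded time stamps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the correlation $\rho$ of two diffusion processes observed at independent Poisson times when the clock is coarse. There are about $n$ observations, and about $m$ of them share each time stamp. We prove that the optimal rate of estimation is $\{n(m^{-1/2}+\rho^2)\}^{-1/2}$ for all $1\le m\le n$, and we attain it by an explicit estimator. If the number of distinct stamps stays bounded, the local asymptotic mixed normality (LAMN) property fails at $\rho=0$. The log-likelihood ratios then converge to sums of solutions of the Kardar–Parisi–Zhang (KPZ) equation. If $m$ and $n/m$ both diverge and $\rho=O(m^{-1/4})$, the model is locally asymptotically normal with the Fisher information of the KPZ experiment, and we construct an asymptotically efficient estimator.

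## 1. Introduction

Let $Y=(Y^1_t,Y^2_t)_{0\le t\le1}$ solve
$$
dY^a_t=\mu^a(t,Y_t)\,dt+b^a(Y^a_t)\,dB^a_t,\qquad Y_0=0,\qquad a=1,2, \tag{1.1}
$$
where $B^1,B^2$ are standard Brownian motions with unknown correlation $\rho$. The two components are observed at different random times, and we wish to estimate $\rho$.

When the observation times are recorded exactly, this problem is well understood. Hayashi and Yoshida [8] gave a consistent estimator of the covariation, and Ogihara and Yoshida [19] developed quasi-likelihood estimators. Ogihara [15] proved the LAMN property for general elliptic diffusions. This means that log-likelihood ratios at distance $un^{-1/2}$ converge to $u\Gamma^{1/2}\mathcal N-u^2\Gamma/2$, with $\mathcal N$ standard normal and independent of $\Gamma>0$. He deduced that the quasi-likelihood estimators are efficient. Later work treats microstructure noise [4, 16], long time spans [17] and Lévy processes [18].

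The methods of [8, 15, 19] need to know which observation intervals of $Y^1$ overlap which intervals of $Y^2$. A real clock has finite resolution, and many transactions can carry the same stamp. The order within each series is then known, but the interleaving of the two series is lost. Corsi and Audrino [6] proposed covariance estimators for such data and compared them by simulation. We know of no optimal rate or efficiency bound for this problem. The cost of ignoring the sampling times of a single process was studied by Aït-Sahalia and Mykland [1], but no question of alignment arises there.

We determine how much a coarse clock costs. Suppose that about $m$ of the $n$ observations share each stamp. The realized covariance on the grid of stamps has an error of order at least $(m/n)^{1/2}$. We show that the optimal error is of order
$$
\min\Big(\frac{m^{1/4}}{\sqrt n},\ \frac1{|\rho|\sqrt n}\Big).
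$$
For $|\rho|\ll m^{-1/4}$ the accuracy is limited by the clock. For $|\rho|\gg m^{-1/4}$ the values align the two series better than the clock does, and the stamps do not affect the rate. We identify the transition between these regimes exactly. The likelihood ratio of the data carrying one stamp converges to the partition function of the continuum directed polymer, whose logarithm solves the KPZ equation.

Hwa and Lässig [9] related sequence alignment to directed polymers; see Jeong and Pernice [11] for recent work on deletion channels. Kim and Lamacraft [12] noted that tracking a random walk in white noise leads to a planted polymer. They predicted a tracking error equal to the inverse square of the signal strength, which is the scale used in Section 4. The polymer limit at the scale $m^{-1/4}$ is due to Alberts, Khanin and Quastel [2], and we follow their method of termwise convergence of chaos series; see also [5]. Their theorems do not apply here, because the disorder is a product $\xi_i\eta_j$ and the hidden times also govern the law of each factor. Our model resembles the pair hidden Markov models studied in [3].

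Two constructions carry the proofs. The first is an enlarged experiment in which the alignment remains a hidden random walk while the data become exactly Gaussian. Enlargements were used for noisy diffusions by Gloter and Jacod [7]; ours rests on a Nummelin-type splitting. The second is an identity between fourth and second moments. It gives an unbiased estimating equation even when the series are aligned wrongly.

Section 2 states the results. Section 3 introduces the enlarged experiment and proves the lower bound. Section 4 constructs the estimator, and Section 5 proves the limit theorems.

## 2. Main results

We write $\star$ for transposition and $\|\cdot\|_q$ for the $L^q$ norm. We fix $p_1,p_2>0$ with $p_1+p_2=1$, fix $\bar\rho\in(0,1)$, and assume $|\rho|\le\bar\rho$. The letters $c,C$ denote positive constants that depend only on $p_1$, $\bar\rho$ and any subscripts shown.

**[A1]** The times $(S_i)$ and $(T_j)$ are independent Poisson processes with intensities $np_1$ and $np_2$, independent of $Y$. For an integer $K=K_n$ with $m=n/K\ge1$, the data are the two ordered lists
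$$
\big(Y^1_{S_i},\lceil KS_i\rceil\big)_{S_i\le1},\qquad \big(Y^2_{T_j},\lceil KT_j\rceil\big)_{T_j\le1}.
$$

Their law is denoted by $P_{\rho,n}$. We call the $K$ intervals of constant stamp *bins*. If $K=1$, there are no time stamps at all. The theorems are stated under the following condition, which Corollary 2.1 relaxes.

**[A2]** $\mu^a\equiv0$ and $b^a\equiv1$.

Put
$$
\psi(\rho)=\{n(m^{-1/2}+\rho^2)\}^{-1/2}.
$$

**Theorem 2.1.** *Assume* [A1] *and* [A2]. *The following hold for all $n$ and $K$.*

1. *For every $\rho$ and every estimator $V_n$,*
$$\sup_{|\rho'-\rho|\le\psi(\rho),\ |\rho'|\le\bar\rho}E_{\rho'}(V_n-\rho')^2\ge c\,\psi(\rho)^2 .$$
2. *The estimator $\hat\rho_n$ of Section 4 satisfies $E_\rho(\hat\rho_n-\rho)^2\le C\psi(\rho)^2$ for every $\rho$.*

Let $\mathsf W$ be white noise on $[0,1]\times\mathbb R$. Let $g_v(\mathbf s;\mathbf x)$ be the joint density, at times $s_1<\dots<s_k$, of $\sqrt v$ times a standard Brownian bridge. Define $\mathcal Z_0=1$ and
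$$
\mathcal Z_k=\int_{0<s_1<\dots<s_k<1}\int_{\mathbb R^k}g_1(\mathbf s;\mathbf x)\prod_{l=1}^k\mathsf W(ds_l,dx_l),\qquad \mathcal Z(\beta)=\sum_{k\ge0}\beta^k\mathcal Z_k .
$$
The series converges in $L^2$ for every $\beta$. The variable $\mathcal Z(\beta)/\sqrt{2\pi}$ is the value at $(1,0)$ of the solution of
$$
\partial_tZ=\tfrac12\partial_x^2Z+\beta Z\dot{\mathsf W},\qquad Z(0,\cdot)=\delta_0;
$$
see [2]. It is almost surely positive [14], and $\log Z$ is the Hopf–Cole solution of the KPZ equation. Direct integration gives $E\mathcal Z_1^2=\sqrt\pi/2$ and $E\mathcal Z_2^2=1/2$. Set
$$
\kappa=\Big(\frac{4p_1p_2}{3}\Big)^{1/4},\qquad \Gamma(u)=\kappa^2E\Big[\frac{\mathcal Z'(\kappa u)^2}{\mathcal Z(\kappa u)}\Big].
$$

**Theorem 2.2.** *Assume* [A1] *and* [A2], *and let $n\to\infty$ with $K$ fixed. Under $P_{0,n}$,*
$$
\Big(\frac{dP_{um^{-1/4},n}}{dP_{0,n}}\Big)_{u\in\mathbb R}\longrightarrow\Big(\prod_{k=1}^K\mathcal Z^{(k)}(\kappa u)\Big)_{u\in\mathbb R}
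$$
*in finite-dimensional distributions, where the $\mathcal Z^{(k)}$ are independent copies of $\mathcal Z$.*

**Remark 2.1.** The limits have mean one, so the experiments converge in Le Cam's sense. The limit is not mixed normal. If it were, its score at zero would be both Gaussian and a scale mixture of Gaussians, so the information would be deterministic. Then $E\mathcal Z(\beta)^2$ would equal $\exp(\beta^2\sqrt\pi/2)$, which gives $E\mathcal Z_2^2=\pi/8$ instead of $1/2$.

**Theorem 2.3.** *Assume* [A1] *and* [A2]. *Let $m\to\infty$ and $K\to\infty$, and put $\epsilon_n=m^{1/4}n^{-1/2}$. There are statistics $\Delta_n(\rho)$ and an estimator $\rho_n^*$ with the following properties. Whenever $m^{1/4}\rho_n\to u\in\mathbb R$ and $(t_n)$ is bounded, under $P_{\rho_n,n}$,*
$$
\log\frac{dP_{\rho_n+t_n\epsilon_n,n}}{dP_{\rho_n,n}}=t_n\Delta_n(\rho_n)-\frac{t_n^2}{2}\Gamma(u)+o_p(1),\qquad \Delta_n(\rho_n)\Rightarrow N(0,\Gamma(u)), \tag{2.1}
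$$
$$
\epsilon_n^{-1}(\rho_n^*-\rho_n)=\Gamma(u)^{-1}\Delta_n(\rho_n)+o_p(1).
$$
*In particular, $\rho_n^*$ is asymptotically efficient. Moreover,*
$$
\Gamma(0)=\sqrt{\pi p_1p_2/3},\qquad c(1+u^2)\le\Gamma(u)\le C(1+u^2).
$$

**Corollary 2.1.** *Assume* [A1]. *Let $\mu$ be bounded and continuous. Let each $b^a$ be known, of class $C^1$, bounded together with its derivative, and bounded below by a positive constant. Then Theorems 2.2 and 2.3 remain true, and $(\hat\rho_n-\rho)/\psi(\rho)$ is tight uniformly in $n,K,\rho$. Here the statistics are computed from the transformed values $\int_0^{Y^a}dy/b^a(y)$.*

**Remark 2.2.** When $m^{1/4}|\rho|\to\infty$, we obtain the rate but not the sharp constant. We do not treat non-Poisson sampling, or a volatility $b^a$ that depends on both components.

## 3. Preliminary results

Until the proof of Corollary 2.1 we assume [A2]. We rescale time by $n$ and space by $\sqrt n$. The intensities become $p_1,p_2$, and the bins have length $m$. The increment of a process $B$ over an interval $I$ is written $B(I)$.

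### 3.1. The experiment in one bin

If the values of $B$ at the ends of the bins are added to the data, we obtain $K$ independent copies of the following *bin experiment*. The Poisson points cut $[0,m]$ into intervals $I_1,\dots,I_{N+1}$ and $J_1,\dots,J_{N'+1}$, with lengths $\tau_i$ and $\theta_j$. We observe only the lists $\xi_i=B^1(I_i)$ and $\eta_j=B^2(J_j)$.

Let $Q_\rho$ be their law, let $Z_m(\rho)=dQ_\rho/dQ_0$, and let $\mathcal I_m(\rho)$ be the Fisher information. The *inner data* of a bin consist of $N,N'$ and the two lists without their first and last entries. The inner data are available under [A1].

Given the times, the model is Gaussian with Fisher information at most $C(N+1)$. Discarding data preserves differentiability in quadratic mean and replaces the score by its conditional expectation [13]. Hence, for integers $k\ge1$,
$$
\mathcal I_m(\rho)\le C(1+m),\qquad \mathcal I_m(\rho)\le k\,\mathcal I_{m/k}(\rho). \tag{3.1}
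$$

We use standard facts about Wick products [10]. Let $z,w$ be standard Gaussian vectors with cross-covariance $\rho G$, where $|\rho|\|G\|<1$. By Mehler's formula, their likelihood ratio with respect to $\rho=0$ is $\sum_k\rho^kL_k$, where
$$
L_k=\frac1{k!}\sum_{\mathbf i,\mathbf j}G_{i_1j_1}\cdots G_{i_kj_k}\,{:}z_{i_1}\cdots z_{i_k}{:}\;{:}w_{j_1}\cdots w_{j_k}{:}\,.
$$
Let $L_k'$ correspond to a second matrix $G'$, and put $M=GG'^\star$. Wick's theorem gives
$$
E_0[L_kL_k']=\frac1{k!}\sum_{\pi\in\mathfrak S_k}\ \prod_{\text{cycles }\gamma\text{ of }\pi}\operatorname{tr}M^{|\gamma|},\qquad
\sum_kx^kE_0[L_kL_k']=\exp\sum_{l\ge1}\frac{x^l\operatorname{tr}M^l}{l}, \tag{3.2}
$$
for $0\le x<\|M\|^{-1}$. Also, the conditional expectation of a Wick product given a Gaussian subspace is the Wick product of the conditional expectations.

### 3.2. An enlarged experiment

For $|\rho|<1/2$, write $B^1=\frac12V+\frac{\sqrt3}2V'$. Here $V$ is a Brownian motion having correlation $2\rho$ with $B^2$, and $V'$ is independent of both. Then
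$$
\xi_i=\tfrac12V(I_i)+\zeta_i,\qquad \zeta_i\sim N(0,3\tau_i/4).
$$
For $1\le\tau<3$, the density of $N(0,3\tau/4)$ is at least one third of the density of $N(0,1-\tau/4)$. We may therefore generate the $\zeta_i$ as follows. Mark each index with probability $1/3$, independently of everything else. If $\tau_i\in[1,3)$, draw $\zeta_i$ from $N(0,1-\tau_i/4)$ when $i$ is marked, and from the residual law otherwise. For other values of $\tau_i$, ignore the mark.

Pair each $i\le N/2$ with $N+1-i$. Call a pair, and its two indices, *free* if both are marked, one length lies in $[1,2)$ and the other lies in $[2,3)$. The *orientation* of a free pair says which member is longer.

The *environment* $\mathcal E$ consists of:

- $N$, the marks, the set of free indices and all the times $T_j$;
- $\tau_i$ and $\zeta_i$ for indices that are not free;
- the fractional part of $\tau_i$ for free indices.

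Its law does not depend on $\rho$. Given $N$, the vector $(\tau_1,\dots,\tau_N)$ is uniform on a simplex. Moving one unit of length between the members of a pair preserves this measure. Hence, given $\mathcal E$, the orientations are independent fair bits.

In this subsection only, refine the partition $(J_j)$ by the integers, so that $|J_j|\le1$. Put $w_j=B^2(J_j)/\sqrt{|J_j|}$. Put $z_i=\xi_i$ if $i$ is free, and $z_i=V(I_i)/\sqrt{\tau_i}$ otherwise. The enlarged experiment observes $(\mathcal E,z,w)$, which determines both lists.

Given $\mathcal E$ and the orientations, $z$ and $w$ are standard Gaussian vectors with cross-covariance $\rho G$, where
$$
G_{ij}=d_i\frac{|I_i\cap J_j|}{\sqrt{|I_i||J_j|}},\qquad d_i=\begin{cases}\sqrt{\tau_i},& i\text{ free},\\ 2,&\text{otherwise}.\end{cases}
$$
The fractions are inner products between two orthonormal systems, so $\|G\|\le2$. The likelihood ratio of the enlarged experiment is $\tilde Z(\rho)=\sum_k\rho^k\tilde Z_k$, where $\tilde Z_k$ is the average of $L_k$ over the orientations.

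To compute second moments, take two independent sets of orientations in the same environment, and mark the second by a prime. The matrix $M=GG'^\star$ has nonnegative entries. Call $i$ a *collision* if $M_{ii}>0$, and let $\nu$ be the number of collisions.

**Lemma 3.1.** *For every $l\ge1$, $\operatorname{tr}M^l\le l\,4^l\nu$.*

*Proof.* We have $M_{ii'}>0$ exactly when some $J_j$ overlaps both $I_i$ and $I'_{i'}$. Consider a cycle of indices that contributes to the trace. Let $i$ be its largest index, with successor $i'\le i$ and predecessor $i''\le i$.

If $I_i$ overlaps $I_i'$, then $i$ is a collision. If $I_i$ lies to the right of $I_i'$, an interval that overlaps $I_i$ and $I'_{i'}$ also overlaps $I'_i$. If $I_i$ lies to the left of $I_i'$, an interval that overlaps $I_{i''}$ and $I_i'$ also overlaps $I_i$. Thus every contributing cycle contains a collision, and
$$
\operatorname{tr}M^l\le l\sum_{i\text{ collision}}(M^l)_{ii}\le l\nu\|M\|^l.\qquad\square
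$$

Let $\nu_\varepsilon$ be the maximum, over intervals of length $2\varepsilon m$, of the number of collisions $i$ for which $I_i$ meets that interval.

**Lemma 3.2.** *There is a set $\mathcal R$ of environments with $P(\mathcal R^c)\le C_qm^{-q}$ for every $q$, on which the following holds. For $\lambda>0$, $\varepsilon\in(0,1)$ and $m\ge m_0(\lambda,\varepsilon)$,*
$$
E[e^{\lambda\nu/\sqrt m}\mid\mathcal E]\le C_\lambda,\qquad E[\nu_\varepsilon^{12}\mid\mathcal E]^{1/12}\le C\varepsilon^{1/12}\sqrt m .
$$

*Proof.* Let $D_i=S_i-S_i'$. The pairing gives $D_{N-i}=D_i$. For $i\le(N+1)/2$, put $a_i=4+\tau_i+\tau_{N+1-i}$, which is determined by $\mathcal E$. Since $|J_j|\le1$, a collision at $i$ or at $N+1-i$ implies $|D_{i-1}|\le a_i$.

Let *run* $s$ consist of those $i\le(N+1)/2$ that are preceded by exactly $s$ free indices. On this run $D_{i-1}=R_s$, where $R$ is a random walk with steps $0,1,-1$ of probabilities $\frac12,\frac14,\frac14$. Summing over run $s$, put
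$$
A_s=\sum a_i,\qquad \nu^{(s)}=\sum1\{|R_s|\le a_i\}.
$$
Then $\nu\le1+2\sum_s\nu^{(s)}$.

Define $\mathcal R=\{N\le2m,\ \sum_sA_s^3\le C_0m\}$. To bound $P(\mathcal R^c)$, replace $N$ by a fixed integer at most $2m$ and form the pairs from the i.i.d. exponential gaps and their marks. The pairs are then i.i.d., and each is free with positive probability. Apart from the possible middle index, the $A_s$ are dominated by at most $m+1$ i.i.d. variables with all moments finite. For $C_0$ large, Rosenthal's inequality gives probability $O(m^{-q})$ for every $q$. A union bound over the value of $N$, together with the Poisson tail, proves the claim about $\mathcal R$.

Fix an environment in $\mathcal R$. For $s'\ge s$,
$$
E[\nu^{(s')}\mid R_0,\dots,R_s]\le CA_{s'}(1+s'-s)^{-1/2}.
$$
Divide the runs into at most $C/\varepsilon$ groups of at most $\lceil\varepsilon m\rceil$ consecutive runs. By Hölder's inequality, the sum of these bounds over a group is at most
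$$
a:=Cm^{1/3}(\varepsilon m)^{1/6}=C\varepsilon^{1/6}\sqrt m.
$$
Expand the $q$th power of a group sum into ordered terms and condition successively, as in Khasminskii's lemma. This shows that its $q$th moment, given the earlier runs, is at most $q!\,a^q$.

For the first assertion, choose $\varepsilon$ with $\lambda a/\sqrt m\le1/2$. Each group then contributes a factor of at most $2$ to the exponential moment. For the second, note that free intervals have length at least one, so a time interval of length $2\varepsilon m$ involves a bounded number of groups. The largest group sum has $L^{12}$ norm at most $C\varepsilon^{-1/12}a$. $\square$

We also need to localize $L_k$ in time. Put $\alpha(t)=d_iz_i/\sqrt{\tau_i}$ on $I_i$, and $\gamma(t)=w_j/\sqrt{|J_j|}$ on $J_j$. For a symmetric function $\chi:[0,1]^k\to[0,1]$, define
$$
L_k(\chi)=\frac1{k!}\int_{[0,m]^k}\chi(\mathbf t/m)\,{:}\alpha(t_1)\cdots\alpha(t_k){:}\;{:}\gamma(t_1)\cdots\gamma(t_k){:}\,d\mathbf t . \tag{3.3}
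$$
Thus $L_k(1)=L_k$. Let $Z_{m,k}(\chi)=E_0[L_k(\chi)\mid\xi,\eta]$ and $Z_{m,k}=Z_{m,k}(1)$.

The variable $Z_{m,k}(\chi)$ is unchanged if in (3.3) we instead take
$$
\alpha=\xi_i/\tau_i\ \text{ on }I_i,\qquad \gamma=\eta_j/\theta_j\ \text{ on the original }J_j. \tag{3.4}
$$
Indeed, both versions are conditional expectations of the version of (3.3) with $\alpha=2V(I_i)/\tau_i$, given $\sigma$-fields that contain the lists.

Call $\mathbf s\in[0,1]^k$ *$\varepsilon$-separated* if any two of $0,s_1,\dots,s_k,1$ differ by at least $\varepsilon$.

**Proposition 3.1.**

1. *For every $U>0$ and all large $m$, on $\mathcal R$,*
$$\sum_kU^{2k}m^{-k/2}E_0[\tilde Z_k^2\mid\mathcal E]\le C_U.$$
2. *For fixed $k$, $E_0[L_k(\chi)^2;\mathcal R^c]\to0$. If $\chi$ vanishes at all $\varepsilon$-separated points, then*
$$\limsup_{m\to\infty}m^{-k/2}E_0Z_{m,k}(\chi)^2\le C_k\varepsilon^{1/12}.$$

*Proof.* By (3.2) and Lemma 3.1, for fixed orientations,
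$$
\sum_kx^kE_0[L_kL'_k]\le e^{8x\nu}\qquad(0\le x\le1/8).
$$
Take $x=U^2/\sqrt m$, average over the orientations and apply Lemma 3.2. This proves part 1.

Wick's theorem expresses $E_0[L_k(\chi)L_k'(\chi)]$ as a sum over permutations of integrals of nonnegative functions. Each term is at most the corresponding term of (3.2). Taking $G'=G$, we see that the conditional second moment of $L_k(\chi)$ is at most $C_k(N+1)^k$. This gives the first claim of part 2.

A permutation other than the identity has at most $k-1$ cycles, so it contributes at most $C_k(1+\nu)^{k-1}$. The identity contributes at most $\int\chi(\mathbf t/m)\,\sigma^{\otimes k}(d\mathbf t)$, where $\sigma$ spreads the mass $G_{ij}G'_{ij}$ uniformly on $I_i\cap J_j$. Now $\sigma(I_i)=M_{ii}\le4$, and this vanishes unless $i$ is a collision. The integral is therefore at most $C_k\nu^{k-1}\nu_\varepsilon$. Lemma 3.2 and Jensen's inequality finish the proof. $\square$

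### 3.3. Bounds for the Fisher information

**Proposition 3.2.** *If $m\to\infty$ and $\rho_m=O(m^{-1/4})$, the variables $m^{-1/2}Z_m'(\rho_m)^2/Z_m(\rho_m)$ are uniformly integrable under $Q_0$. For all $m\ge1$ and all $\rho$,*
$$
\mathcal I_m(\rho)\le C(\sqrt m+m\rho^2).
$$

*Proof.* Let $f(u)=\tilde Z(um^{-1/4})\ge0$ and $U\ge1$. On $[-U,U]$, both $f$ and $|f''|$ are bounded by
$$
F=\sum_k(1+k^2)U^km^{-k/4}|\tilde Z_k|.
$$
Proposition 3.1, applied with $2U$, gives $E_0[F^2;\mathcal R]\le C_U$.

We use Glaeser's argument for nonnegative functions. For $|u|\le U-1$ and $0\le t\le1$, Taylor's formula gives $0\le f(u)-t|f'(u)|+t^2F/2$. The choice $t=(f(u)/F)^{1/2}$ yields $f'(u)^2/f(u)\le 9F/4$. Moreover,
$$
E_0[f'(u)^2/f(u);\mathcal R^c]\le CE[N+1;\mathcal R^c]\to0.
$$
By the Cauchy–Schwarz inequality, $m^{-1/2}Z_m'^2/Z_m\le E_0[f'^2/f\mid\xi,\eta]$. This proves uniform integrability.

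Together with (3.1), these bounds give $\mathcal I_m(\rho)\le C\sqrt m$ whenever $m\ge1/2$ and $m\rho^4\le1$. If $m\rho^4>1$, apply the second inequality of (3.1) with $k=\lceil m\rho^4\rceil$. $\square$

*Proof of Theorem 2.1, part 1.* The Fisher information of $P_{\rho,n}$ is at most $K\mathcal I_m(\rho)\le C\psi(\rho)^{-2}$. Since $\psi\le m^{-1/4}$, the function $\psi$ varies by a bounded factor on $[\rho-\psi(\rho),\rho+\psi(\rho)]$. On this interval the Hellinger distance between $P_{\rho,n}$ and $P_{\rho',n}$ is thus at most $C|\rho-\rho'|/\psi(\rho)$.

Choose an admissible $\rho'$ with $|\rho-\rho'|=c\psi(\rho)$, where $c$ is so small that the total variation distance is at most $1/2$. Under one of the two laws, $V_n$ errs by at least $c\psi(\rho)/2$ with probability at least $1/4$. $\square$

## 4. The proof of the upper bound

In this section we extend all processes to $[0,\infty)$. The intervals $I_i=(S_{i-1},S_i]$ and $J_j=(T_{j-1},T_j]$, with $S_0=T_0=0$, are not cut at the ends of bins. As before, their lengths are $\tau_i,\theta_j$ and their increments are $\xi_i,\eta_j$.

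Apart from one statistic built from inner data, we use only the first $\frac34p_an$ increments of series $a$. These are observed except on an event of probability $O(e^{-cn})$. We may ignore that event, since the final estimator is projected onto $[-1,1]$ and $\psi^2\ge1/(2n)$.

### 4.1. Moment identities

For $x=(i,j)\in\mathbb Z^2$, define the *level* $l(x)=i+j$ and the *offset* $o(x)=p_2i-p_1j$. For $i,j\ge0$, put
$$
\omega_x=\xi_{i+1}\eta_{j+1},\qquad O_x=|I_{i+1}\cap J_{j+1}|,\qquad\mathcal F_x=\sigma(\xi_1,\dots,\xi_i,\eta_1,\dots,\eta_j).
$$
Set $\omega_x=O_x=0$ elsewhere, and write $\omega(A)$ and $O(A)$ for sums over a set $A$.

Let $X_t\in\mathbb Z_+^2$ count the observations of each series among the first $t$ observations. It is a random walk with steps $(1,0)$ and $(0,1)$, of probabilities $p_1$ and $p_2$. Its holding times $O_{X_t}$ are independent standard exponential variables, independent of the walk, and $O_x=0$ off its path. Let $\pi(y)=EO_y$, the probability that the walk visits $y$.

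**Lemma 4.1.**

1. $E[\omega_x\mid\text{times},\mathcal F_x]=\rho O_x$.
2. *If both coordinates of $y$ are positive, then*
$$E[\omega_x\omega_{x+y}\mid\mathcal F_x]=\rho\,\pi(y)E[\omega_x\mid\mathcal F_x].$$
3. *If $A$ is a finite set determined by the times and $q\ge2$, then*
$$\|\omega(A)-\rho O(A)\|_q\le C_q\Big\|\sum_{(i,j)\in A\cap\mathbb Z_+^2}\tau_{i+1}\theta_{j+1}\Big\|_{q/2}^{1/2}.$$
*This is at most $C_q|A_0|^{1/2}$ if $A\subset X_t+A_0$ for a deterministic set $A_0$ and a fixed $t\ge0$.*

*Proof.* Condition on the times, and suppose by symmetry that $S_i\ge T_j$. Then $\mathcal F_x$ is contained in the Brownian past at time $S_i$. Given that past, $\xi_{i+1}\eta_{j+1}$ has mean $\rho O_x$. This proves part 1.

Let $F$ be bounded and $\mathcal F_x$-measurable. Since $\omega_x$ is $\mathcal F_{x+y}$-measurable, two applications of part 1 give
$$
E[F\omega_x\omega_{x+y}]=\rho^2E[FO_xO_{x+y}].
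$$
If the walk visits $x$, then $F$ is known when it arrives there. By the strong Markov property, the right side equals $\rho^2\pi(y)E[FO_x]=\rho\,\pi(y)E[F\omega_x]$.

For part 3, given the times, $\omega(A)-\rho O(A)$ is a centered Gaussian quadratic form with variance at most $2\sum_A\tau_{i+1}\theta_{j+1}$. Hypercontractivity gives the first bound. An interval whose index is at a fixed distance from $X_t$ is covered by at most two stretches of geometrically many holding times. Its length has bounded moments, so Minkowski's inequality gives the second bound. $\square$

### 4.2. Estimation at a given scale

Let $r\in\{1,\frac12,\frac14,\dots\}$, and assume $r/2\le\rho\le4r$. For integers $s\ge0$, put
$$
\ell_s=32^sr^{-4},\qquad h_s=8^sr^{-2},\qquad \Pi_s=\{y:\ \ell_s\le l(y)<2\ell_s,\ |o(y)|\le2h_s\}.
$$
These scales satisfy
$$
h_s^2/\ell_s=2^s,\qquad \sqrt{\ell_sh_s}=2^{-s}r\ell_s,\qquad h_s/\ell_s\le4^{-s}. \tag{4.1}
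$$
We fix a large $s_0$, depending only on $p_1$, and abbreviate $\ell_{s_0},h_{s_0},\Pi_{s_0}$ to $\ell,h,\Pi$. For $s\ge s_0$, all points of $\Pi_s$ have positive coordinates. Assume $nr^4\ge A_*:=100\cdot32^{s_0}$. Let $s_1>s_0$ be the smallest $s$ with $\ell_s>n/16$.

Let $k=|\Pi|^{-1}1_\Pi*1_\Pi$ and $c_r=\sum_yk(y)\pi(y)$. We have $k(y)\ge1/4$ when $2.5\ell\le l(y)\le3.5\ell$ and $|o(y)|\le h$. Hence $c_r\ge\ell/8$ for $s_0$ large. Define
$$
H(x)=\omega(x+\Pi),\qquad H^*(x)=\frac1{c_r}\sum_{x'\in x+\Pi}\ \sum_yk(y)\,\omega_{x'}\omega_{x'+y}.
$$
Lemma 4.1 gives
$$
E[H^*(x)-\rho H(x)\mid\mathcal F_x]=0 \tag{4.2}
$$
for every $x\in\mathbb Z_+^2$, whether or not $x$ is near the hidden path.

We select points near the path by looking backwards at all scales. Let $\mathcal T=\ell\mathbb Z\cap[n/4,n/2]$. For $l(x)\in\mathcal T$, define the $\mathcal F_x$-measurable weight
$$
\mathsf w(x)=1\{|o(x)|\le2h_{s_1}\}\prod_{s_0\le s<s_1}1\{\omega(x-\Pi_s)\ge r\ell_s/4\}.
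$$
Put
$$
D=\frac1h\sum_{l(x)\in\mathcal T}\mathsf w(x)H(x),\qquad D^*=\frac1h\sum_{l(x)\in\mathcal T}\mathsf w(x)H^*(x).
$$
Let $\hat\rho^{(r)}$ be the projection of $D^*/D$ onto $[r/2,4r]$, with the value $r$ if $D=0$.

**Proposition 4.1.** *If $r/2\le\rho\le4r$ and $nr^4\ge A_*$, then $E(\hat\rho^{(r)}-\rho)^2\le C/(nr^2)$.*

*Proof.* **Step 1: the weights locate the path.** Every point of level $t\in\mathcal T$ has the form $x(t,d)=X_t+(d,-d)$. For $s_0\le s<s_1$, let $\mathcal B_s(t,d)$ be the union of the following events:

- $|o(X_t)-o(X_{t-e})|>h_s$ for some $0\le e\le3\ell_s$;
- the holding times at the levels in $(t-2\ell_s,t-\ell_s]$ sum to less than $3\ell_s/4$;
- $|\omega(A)-\rho O(A)|>r\ell_s/8$, where $A=x(t,d)-\Pi_s$.

Exponential inequalities, Lemma 4.1 and (4.1) give
$$
P(\mathcal B_s(t,d))\le C_q2^{-qs}\quad\text{for every }q, \tag{4.3}
$$
with constants independent of $s_0$.

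Suppose that $\mathcal B_s(t,d)$ does not occur. If $|d|\le h_s$, the path lies in $A$ at all levels of $A$, so $\omega(A)\ge3r\ell_s/8-r\ell_s/8$ and the test at scale $s$ is passed. If $|d|>3h_s$, the path misses $A$ and the test fails.

For $3h<|d|\le4h_{s_1}$, apply (4.3) with the largest $s<s_1$ such that $3h_s<|d|$. For $|d|>4h_{s_1}$, a nonzero weight requires $|o(X_t)|\ge|d|/2$. By Hoeffding's inequality, this has probability at most $2\exp(-2^{s_1}d^2/(16h_{s_1}^2))$. Thus, for all $d$ and $q$,
$$
P\big(\mathsf w(x(t,d))=1\big)\le C_q(1+|d|/h)^{-q}. \tag{4.4}
$$

**Step 2: the estimating equation.** If $A$ is a fixed subset of a translate of $\Pi$, Lemma 4.1 gives
$$
\|\omega(X_t+A)\|_q\le C_q(\sqrt{\ell h}+r\ell)\le C_qr^{-3}.
$$
By the definition of $k$,
$$
H^*(x)=\frac1{c_r|\Pi|}\sum_{y\in\Pi+\Pi}\omega\big(x+(\Pi\cap(y-\Pi))\big)\,\omega(x+y+\Pi).
$$
Since $|\Pi+\Pi|\le C|\Pi|$, the variable $R(x)=H^*(x)-\rho H(x)$ satisfies $\|R(x(t,d))\|_q\le C_qr^{-2}$.

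Expand $E(D^*-\rho D)^2$ over pairs of deterministic points $x,x'$ with $l(x)\le l(x')$. If both coordinates of $x'-x$ are at least $7\ell$, then $\mathsf w(x)R(x)$ is $\mathcal F_{x'}$-measurable, and the term vanishes by (4.2).

Bound the remaining terms in absolute value, and reindex them as $x=x(t,d)$ and $x'=x(t',d')$. Such a term occurs only if some coordinate of $X_{t'}-X_t$ is less than $7\ell+|d|+|d'|$. By Hoeffding's inequality, this event has probability at most
$$
C_q\Big(1+\frac{|d|+|d'|}{\ell}\Big)^q\Big(1+\frac{t'-t}{\ell}\Big)^{-q}.
$$
Combine this with (4.4), used with a larger exponent, by Hölder's inequality. We obtain
$$
E(D^*-\rho D)^2\le\frac{C}{h^2r^4}\sum_{t\le t'}\sum_{d,d'}\Big(1+\frac{|d|}h\Big)^{-2}\Big(1+\frac{|d'|}h\Big)^{-2}\Big(1+\frac{t'-t}\ell\Big)^{-2}\le \frac{C|\mathcal T|}{r^4}. \tag{4.5}
$$
Let $D_0=h^{-1}\sum\mathsf w(x)O(x+\Pi)$. The same argument, with part 1 of Lemma 4.1 in place of (4.2), gives
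$$
E(D-\rho D_0)^2\le C|\mathcal T|r^{-6}. \tag{4.6}
$$

**Step 3: the denominator.** Let $\mathcal B'(t)$ be the event that the offset moves by more than $h$ during the $2\ell$ steps after $t$, or that the holding times at the levels in $[t+\ell,t+2\ell)$ sum to less than $3\ell/4$.

The event $\max_{t\le n/2}|o(X_t)|>h_{s_1}$ has probability at most $2\exp(-2^{s_1}/4)\le C/|\mathcal T|$. Outside it, Step 1 gives
$$
D_0\ge\frac{3\ell}{4h}\sum_{|d|\le h}\ \sum_{t\in\mathcal T}\Big(1-1_{\mathcal B'(t)}-\sum_s1_{\mathcal B_s(t,d)}\Big).
$$
By (4.3), we can choose $s_0$ so that each bracket has mean at least $3/4$.

For $|d|\le h$, the event $\mathcal B_s(t,d)$ is determined by the $3\ell_s$ steps before $t$, together with their holding times and Brownian increments. Indeed, unless its first alternative occurs, every interval used in its third alternative lies within these steps. Hence
$$
\operatorname{Var}\Big(\sum_{t\in\mathcal T}1_{\mathcal B_s(t,d)}\Big)\le C_q|\mathcal T|\,32^s2^{-qs}.
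$$
Similarly, the variance of $\sum_t1_{\mathcal B'(t)}$ is at most $C|\mathcal T|$. Add the standard deviations and apply Chebyshev's inequality, and then use (4.6). This yields
$$
P(D<c\,r^{-3}|\mathcal T|)\le C/|\mathcal T|.
$$
The error of $\hat\rho^{(r)}$ never exceeds $4r$. By (4.5), its mean square is therefore at most $Cr^2/|\mathcal T|\le C/(nr^2)$. $\square$

### 4.3. Choice of the scale

*Proof of Theorem 2.1, part 2.* We first construct the estimator for small correlations. Let $x_k$ be the known vector of counts at the start of bin $k$. Let $A^k$ be the set of points $x$ such that both factors of $\omega_x$ are inner increments of that bin and $|o(x-x_k)|\le\sqrt m$. The variables $\omega(A^k)$ are i.i.d.

We have $EO(A^1)\ge cm$. For large $m$ this follows from Chebyshev's inequality, because the offset has variance at most $m/4$ at each time in the bin. For bounded $m$, the point $(1,1)$ alone suffices. Also $O(A^1)\le m$, and Lemma 4.1 gives $\|\omega(A^1)-\rho O(A^1)\|_4\le Cm^{3/4}$. The unbiased estimator $\tilde\rho=\sum_k\omega(A^k)/(K\,EO(A^1))$ thus satisfies
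$$
\|\tilde\rho-\rho\|_4\le C(m^{-1/4}+|\rho|)K^{-1/2}. \tag{4.7}
$$

Put $r_*=(A_*/m)^{1/4}$. For each dyadic $r\in[r_*,1]$, define
$$
\tilde\rho_r=\frac{\omega\{x:\ l(x)<\lfloor n/2\rfloor,\ |o(x)|\le n^{3/4}r\}}{\lfloor n/2\rfloor}.
$$
Let $\hat r$ be the largest such $r$ with $|\tilde\rho_r|\ge r$. If there is none, take $\hat\rho_n=\tilde\rho$. If $\tilde\rho_{\hat r}>0$, take $\hat\rho_n=\hat\rho^{(\hat r)}$. If $\tilde\rho_{\hat r}<0$, apply $\hat\rho^{(\hat r)}$ to $(\xi,-\eta)$ and change its sign. Finally, project onto $[-1,1]$.

Call $r$ *faulty* if $|\tilde\rho_r-\rho|>(r+|\rho|)/10$. The walk leaves the strip that defines $\tilde\rho_r$ with probability at most $2\exp(-c\sqrt{nr^4})$. The centered quadratic form in $\tilde\rho_r$ has $L^q$ norm at most $C_qr(nr^4)^{-1/8}$, and the average holding time concentrates exponentially. Hence
$$
P(r\text{ is faulty})\le C(nr^4)^{-2}.
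$$

Let $\rho_+=\max(|\rho|,r_*)$, so that $\psi(\rho)^2$ is comparable to $1/(n\rho_+^2)$. Suppose first that no $r\ge\rho_+/4$ is faulty. Then either $\tilde\rho$ is used and $|\rho|<4r_*$, or the selected sign is correct and $\hat r/2\le|\rho|\le4\hat r$. At most four values of $\hat r$ are possible. By (4.7) and Proposition 4.1, this case contributes at most $C/(n\rho_+^2)$ to the risk.

Otherwise, let $r\ge\rho_+/4$ be the largest faulty scale. If $\hat r$ exists, it is at most $8r$. The error is thus at most $Cr+|\tilde\rho-\rho|$, and $\|\tilde\rho-\rho\|_4\le Cr$. By the Cauchy–Schwarz inequality, this case contributes at most $C/(nr^2)$. Summing over dyadic $r\ge\rho_+/4$ completes the proof. $\square$

## 5. The proof of the limit theorems

We return to the bin experiment and work under $Q_0$, where the two series are independent.

### 5.1. The times given the values

Write $p=p_1$, and let $\phi_\tau$ be the $N(0,\tau)$ density. Given the list $\xi$, the gaps $\tau_1,\dots,\tau_{N+1}$ are distributed as independent variables with densities proportional to $e^{-p\tau}\phi_\tau(\xi_i)$, conditioned to have sum $m$. We have
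$$
\int_0^\infty e^{-p\tau}\phi_\tau(\xi)\,d\tau=(2p)^{-1/2}e^{-\sqrt{2p}|\xi|}.
$$
Before conditioning on the sum, the $i$th gap therefore has characteristic function
$$
(1-\mathrm is/p)^{-1/2}\exp\{|\xi_i|(\sqrt{2p}-\sqrt{2p-2\mathrm is})\}. \tag{5.1}
$$
Its mean is $|\xi_i|(2p)^{-1/2}+(2p)^{-1}$, and its variance is $|\xi_i|(2p)^{-3/2}+(2p^2)^{-1}$.

Let $\hat S_i$ be the sum of the first $i$ means. In this sum we replace $\xi_1$ and $\xi_{N+1}$ by zero, which changes it by $O_p(1)$. Put
$$
\tilde S_i=\hat S_i+\frac{i}{N+1}(m-\hat S_{N+1}).
$$
Define $\tilde T_j$ in the same way from $\eta$. Both are functions of the inner data.

Except for its last entry, $\xi$ is an initial segment of an i.i.d. Laplace sequence. The following facts follow from standard bounds for i.i.d. sums.

- With probability tending to one, $\max_i|\xi_i|\le\log^2m$.
- Uniformly over stretches of at least $m^{1/4}$ indices, the averages of $|\xi_i|$ and $\xi_i^2$ tend in probability to $(2p)^{-1/2}$ and $1/p$.
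- $m-\hat S_{N+1}=O_p(\sqrt m)$.

In particular, the conditional variance per gap averages to $3/(4p^2)$. Accordingly we put
$$
v_a=\frac3{4p_a},\qquad v=v_1+v_2=\kappa^{-4}.
$$

Fix $k$ and $\varepsilon$. Call an increasing tuple $\mathbf i=(i_1,\dots,i_k)$ *admissible* if $\mathbf s=\mathbf i/(N+1)$ is $\varepsilon/4$-separated. Let
$$
f^1_{\mathbf i}(\mathbf t)=E_0\Big[\prod_{l}\frac{1_{I_{i_l}}(t_l)}{\tau_{i_l}}\ \Big|\ \xi\Big].
$$
This is the conditional density of $k$ points chosen uniformly in $I_{i_1},\dots,I_{i_k}$. Define $f^2_{\mathbf j}$ and admissibility for the second series likewise.

**Lemma 5.1.** *Uniformly over admissible $\mathbf i$ and all $\mathbf t$,*
$$
m^{k/2}f^1_{\mathbf i}(\mathbf t)=g_{v_1}\big(\mathbf s;(\mathbf t-\tilde S_{\mathbf i})/\sqrt m\big)+o_p(1).
$$
*The analogous statement holds for $f^2_{\mathbf j}$.*

*Proof.* Take a stretch of $a\ge c_\varepsilon m$ gaps with laws (5.1). Center their sum and divide it by $\sqrt m$. By a Taylor expansion, its characteristic function differs from $\exp\{-3as^2/(8p^2m)\}$ by $o_p(1)$, uniformly over such stretches and over bounded $s$. Its modulus is at most $(1+s^2/(p^2m))^{-a/4}$. Fourier inversion gives uniform convergence of the densities.

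Let $q$ be the density of the sum of all gaps. Let $q_0,\dots,q_k$ be the densities for the $k+1$ stretches that remain when $i_1,\dots,i_k$ are removed. With $t_0=0$ and $t_{k+1}=m$,
$$
f^1_{\mathbf i}(\mathbf t)=q(m)^{-1}E\prod_{l=0}^kq_l(t_{l+1}-t_l-e_l).
$$
Here $e_l$ is the sum of the adjacent pieces of the removed gaps, which have the laws (5.1) and are split uniformly. Thus $Ee_l=O(\log^2m)$, and these shifts are negligible. Moreover, $\sqrt m\,q(m)$ is bounded away from zero in probability. The resulting ratio of Gaussian densities is the stated bridge density. $\square$

### 5.2. Convergence of the expansion

Put
$$
y_{ij}=\Big(\frac i{N+1},\ \frac{\tilde S_i-\tilde T_j}{\sqrt m}\Big).
$$
For $\varphi\in C_c((0,1)\times\mathbb R)$, and with sums over inner indices, define
$$
W_m(\varphi)=m^{-3/4}\sum_{i,j}\varphi(y_{ij})\xi_i\eta_j,\qquad \lambda_m=m^{-3/2}\sum_{i,j}\xi_i^2\eta_j^2\,\delta_{y_{ij}}.
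$$
Over stretches of at least $m^{1/4}$ indices, the averages of $\eta_j^2$ and of $\tilde T_j-\tilde T_{j-1}$ both tend uniformly to $1/p_2$. Sum first over $j$ and then over $i$. This shows that $\lambda_m$ converges vaguely, in probability, to Lebesgue measure on $(0,1)\times\mathbb R$. It also shows that, with probability tending to one,
$$
\sup_x\lambda_m([0,1]\times[x,x+1])\le C. \tag{5.2}
$$

Let $\mathcal M$ be generated by the lengths of the lists and the absolute values of their entries. Given $\mathcal M$, the signs of the entries are independent and fair. The points $y_{ij}$ and the densities $f^a$ are $\mathcal M$-measurable.

**Lemma 5.2.** *Jointly for finitely many $\varphi$, $W_m(\varphi)\Rightarrow\mathsf W(\varphi)$. These variables are asymptotically independent of any finite collection of partial sums $m^{-1/2}\sum_{i\le sp_1m}\xi_i$ and $m^{-1/2}\sum_{j\le sp_2m}\eta_j$, $s\in[0,1]$.*

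*Proof.* Group the indices according to $\lfloor\tilde S_i/m^{3/4}\rfloor$ and $\lfloor\tilde T_j/m^{3/4}\rfloor$. Discard the pairs $(i,j)$ that lie in different groups. Their conditional variance given $\mathcal M$ is $O_p(m^{-1/4}\log^8m)$.

What remains is a sum of conditionally independent centered terms. Their variances tend uniformly to zero, and their total variance tends to $\int\varphi^2$. Hypercontractivity for signs gives Lyapunov's condition. The partial sums decompose over the same groups, have deterministic limiting covariances, and are conditionally uncorrelated with the bilinear forms. The multivariate central limit theorem proves both assertions. $\square$

**Lemma 5.3.** *Jointly for finitely many $k$, $m^{-k/4}Z_{m,k}\Rightarrow\kappa^k\mathcal Z_k$. Each $m^{-k/4}Z_{m,k}$ can be approximated in probability, to any prescribed accuracy as $m\to\infty$, by a polynomial in finitely many $W_m(\varphi)$.*

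*Proof.* Choose a continuous symmetric $\chi$ with values in $[0,1]$. Let it equal one at $\varepsilon$-separated points and vanish at points that are not $\varepsilon/2$-separated. By Proposition 3.1 applied to $1-\chi$, it suffices to treat $Z_{m,k}(\chi)$ and then let $\varepsilon\to0$.

Use the version (3.4) of $L_k(\chi)$. Outside an event of probability $O(e^{-c_\varepsilon m})$, only admissible tuples contribute to it, and for these the Wick products are ordinary products. Given the times, the other terms have second moment at most $C_k(N+1)^k$, so they are negligible. Consequently,
$$
Z_{m,k}(\chi)=\sum_{\mathbf i,\mathbf j\text{ admissible}}c_{\mathbf i\mathbf j}\prod_l\xi_{i_l}\eta_{j_l}+o_p(1),\qquad c_{\mathbf i\mathbf j}=\int\chi(\mathbf t/m)f^1_{\mathbf i}(\mathbf t)f^2_{\mathbf j}(\mathbf t)\,d\mathbf t .
$$

Let $F(\mathbf s,\mathbf x)=\chi(\mathbf s)g_v(\mathbf s;\mathbf x)$ for increasing $\mathbf s$, and put
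$$
\bar c_{\mathbf i\mathbf j}=m^{-k/2}F(y_{i_1j_1},\dots,y_{i_kj_k}).
$$
We claim that
$$
\sup_{\mathbf i,\mathbf j}|c_{\mathbf i\mathbf j}-\bar c_{\mathbf i\mathbf j}|=o_p(m^{-k/2}). \tag{5.3}
$$
The $f^a$ and their Gaussian approximations are probability densities. Lemma 5.1 therefore lets us replace them one at a time, with an error of this order. Next, $\chi(\mathbf t/m)$ may be replaced by $\chi(\mathbf s)$. If $|\tilde S_{\mathbf i}-\tilde T_{\mathbf j}|/\sqrt m$ is large, both sides are uniformly small. Otherwise $\mathbf j/(N'+1)=\mathbf s+o_p(1)$, and $g_{v_1}*g_{v_2}=g_v$ proves (5.3).

Given the times, the variables $\xi_i^2/\tau_i$ and $\eta_j^2/\theta_j$ are independent with mean one. Thus
$$
E_0\sum c_{\mathbf i\mathbf j}\prod_l\xi_{i_l}^2\eta_{j_l}^2\le m^k.
$$
The corresponding sum with $\bar c$ is $O_p(m^k)$, by (5.2) and the Gaussian decay of $F$. Distinct monomials in the signs are orthogonal. Hence replacing $c$ by $\bar c$ produces an error whose conditional variance is at most
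$$
\sup|c-\bar c|\ \sum(c_{\mathbf i\mathbf j}+\bar c_{\mathbf i\mathbf j})\prod_l\xi_{i_l}^2\eta_{j_l}^2=o_p(m^{k/2}).
$$
We have shown that
$$
m^{-k/4}Z_{m,k}(\chi)=m^{-3k/4}\sum_{\mathbf i,\mathbf j\text{ admissible}}F(y_{i_1j_1},\dots,y_{i_kj_k})\prod_l\xi_{i_l}\eta_{j_l}+o_p(1).
$$

For any kernel $F$, the conditional variance of the sum on the right is at most $\int F^2\,d\lambda_m^{\otimes k}$. Truncate $F$ in space, using (5.2). Then approximate it uniformly, within a fixed compact set, by finite sums of products $\varphi_1\otimes\dots\otimes\varphi_k$ whose time supports are ordered and $\varepsilon/3$-separated.

For such a product, the sum equals $\prod_lW_m(\varphi_l)$ with probability tending to one. By Lemma 5.2, it converges to the multiple Wiener integral of the product. Hence $m^{-k/4}Z_{m,k}(\chi)$ converges to the multiple integral of $\chi g_v$, jointly in $k$.

Finally, let $\varepsilon\to0$ and rescale space by $\sqrt v$. This turns the integral of $g_v$ into $v^{-k/4}\mathcal Z_k=\kappa^k\mathcal Z_k$. $\square$

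**Proposition 5.1.** *Let $z_m(u)=Z_m(um^{-1/4})$. If $u_m\to u$, then under $Q_0$,*
$$
\big(z_m(u_m),z_m'(u_m)\big)\Rightarrow\big(\mathcal Z(\kappa u),\kappa\mathcal Z'(\kappa u)\big),
$$
*jointly for finitely many such sequences. Each of these variables differs by $o_p(1)$ from a function of the inner data.*

*Proof.* We have $Z_m=E_0[\tilde Z\mid\xi,\eta]$. Truncate the power series of $\tilde Z(um^{-1/4})$, and of its derivative in $u$, at order $k_0$.

On $\mathcal R$, part 1 of Proposition 3.1 bounds the $L^2$ norms of the remainders by $C_U2^{-k_0}$, uniformly for $|u|\le U$. On $\mathcal R^c$, the $L^1$ norms of $\tilde Z$ and of its derivative are at most $P(\mathcal R^c)$ and $CE[N+1;\mathcal R^c]$. The finitely many retained terms are negligible there by part 2 of that proposition. Apply Lemma 5.3, let $k_0\to\infty$, and use a diagonal argument for the last assertion. $\square$

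### 5.3. Completion of the proofs

We use the following elementary fact. If $X_n$ is uniformly integrable and differs by $o_p(1)$ from a $\mathcal G_n$-measurable variable, then
$$
X_n-E[X_n\mid\mathcal G_n]\to0\quad\text{in }L^1. \tag{5.4}
$$
The convergence holds in $L^2$ if $X_n^2$ is uniformly integrable. Both statements follow by truncation.

*Proof of Theorem 2.2.* With the values at the ends of the bins added, the likelihood ratio is a product of $K$ independent copies of $z_m(u)$. By Proposition 5.1, it has the stated limit. It is uniformly integrable, because both it and its limit have mean one. It also differs by $o_p(1)$ from a function of the original data. The likelihood ratio of the original data is its conditional expectation, so (5.4) completes the proof. $\square$

*Proof of Theorem 2.3.* Let $u_n=m^{1/4}\rho_n$. The local alternative corresponds to $u_n+t_n/\sqrt K$.

By Proposition 5.1 and the positivity of $\mathcal Z$, the difference $(\sqrt{z_m})'(u_n')-(\sqrt{z_m})'(u_n)$ tends to zero in probability whenever $u_n'\to u$. By Proposition 3.2, it tends to zero in $L^2(Q_0)$. Integrating in $u$, we obtain
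$$
\sqrt K\Big(\sqrt{z_m(u_n+t_n/\sqrt K)}-\sqrt{z_m(u_n)}\Big)-\frac{t_n}2\,\dot\ell_m\sqrt{z_m(u_n)}\to0\quad\text{in }L^2(Q_0),
$$
where $\dot\ell_m=z_m'(u_n)/z_m(u_n)$.

The same two propositions show that $\dot\ell_m^2$ is uniformly integrable under $Q_{\rho_n}$, and that its mean tends to $\Gamma(u)$. Since this holds for every sequence $u_n\to u$, the function $\Gamma$ is continuous. Le Cam's expansion for independent observations [20, proof of Theorem 7.2] now gives (2.1) for the product of the bin experiments, with central sequence $K^{-1/2}\sum_k\dot\ell_m^{(k)}$.

Define
$$
\Delta_n(\rho_n)=K^{-1/2}\sum_{k=1}^KE_{\rho_n}\big[\dot\ell_m^{(k)}\mid\text{inner data of bin }k\big].
$$
The laws $Q_{\rho_n}$ and $Q_0$ are mutually contiguous. Proposition 5.1 and the $L^2$ form of (5.4) therefore show that the two central sequences differ by $o(1)$ in $L^2$. Applying (5.4) to the likelihood ratio proves (2.1) for $P_{\rho,n}$.

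Comparing (2.1) at the base points $\rho_n$ and $\rho_n+t_n\epsilon_n$ gives
$$
\Delta_n(\rho_n+t_n\epsilon_n)=\Delta_n(\rho_n)-t_n\Gamma(u)+o_p(1). \tag{5.5}
$$
Proposition 3.2 yields $\Gamma(u)\le C(1+u^2)$. If $\Gamma(u)$ were zero, all local alternatives would be asymptotically indistinguishable, contrary to Theorem 2.1. The local asymptotic minimax theorem and Theorem 2.1 then give $\Gamma(u)^{-1}\le C/(1+u^2)$. Also,
$$
\Gamma(0)=\kappa^2\sqrt\pi/2=\sqrt{\pi p_1p_2/3}.
$$

Finally, round $\hat\rho_n$ to a nearest point $\check\rho_n$ of $\epsilon_n\mathbb Z\cap[-\bar\rho,\bar\rho]$, and define Le Cam's one-step estimator
$$
\rho_n^*=\check\rho_n+\epsilon_n\frac{\Delta_n(\check\rho_n)}{\Gamma(m^{1/4}\check\rho_n)}.
$$
By Theorem 2.1, with probability arbitrarily close to one, $\check\rho_n$ takes one of boundedly many values within $O(\epsilon_n)$ of $\rho_n$. Applying (5.5) to each of them proves the expansion of $\rho_n^*$. $\square$

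*Proof of Corollary 2.1.* After the stated transformation, $b^a\equiv1$ and the drift is bounded and continuous. Let $\Lambda_\rho$ be the Girsanov density of the path on the original interval $[0,1]$, relative to the driftless model with the same $\rho$. Both $\Lambda_\rho$ and $\Lambda_\rho^{-1}$ are bounded in $L^2$, uniformly in $\rho$. The tightness assertion follows from Theorem 2.1 and the Cauchy–Schwarz inequality.

Define $\hat\Lambda_n^J$ by setting $\rho=0$ in the Girsanov formula and replacing its integrals by Riemann sums of mesh $1/J$. In these sums, replace $Y^a_{l/J}$ by entry $\lfloor np_al/J\rfloor$ of list $a$, or by the last entry if the list is shorter. In the driftless model, for any $\rho_n\to0$, the difference $\Lambda_{\rho_n}-\hat\Lambda_n^J$ tends to zero in probability as $n\to\infty$ and then $J\to\infty$. For $J_n\to\infty$ slowly, (5.4) gives
$$
E_{\rho_n}[\Lambda_{\rho_n}\mid\text{data}]=\hat\Lambda_n^{J_n}+o_p(1).
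$$

A likelihood ratio of the diffusion model equals the driftless one, multiplied by the ratio of two such conditional expectations. The alternatives in Theorems 2.2 and 2.3 are mutually contiguous, so this factor tends to one in probability.

It remains to check that the limit laws are unchanged when the measure is weighted by $\Lambda_{\rho_n}$. It suffices that the relevant statistics be asymptotically independent of $\hat\Lambda_n^J$ for fixed $J$. For fixed $K$, this follows from Lemmas 5.2 and 5.3. For $K\to\infty$, the summands of $\Delta_n$ are invariant under $B\mapsto-B$, so they are uncorrelated with the increments of $B$ over the bins. The joint central limit theorem gives the required independence. $\square$
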